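# The Exact Price of Winner-Take-All Bias in Routed Multi-Agent Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much return is lost when the agents behind a router are trained winner-take-all, so that only the agent whose output is deployed receives the reward. Ben-Gal and Tong proved that this update is biased by the return an agent displaces. What does the bias cost, and does it still matter with many agents? We measure a training signal by its *price*, the worst ratio between the best attainable return and a return at which training can stop. For every router, we compute the price of winner-take-all exactly and prove that no signal computed from one prompt's data has a lower price. For symmetric routers, removing the bias multiplies the price by an explicit factor, which exceeds one unless the router ignores the candidates. For a softmax router that rates candidates by their true rewards, we find the many-agent limit of the price in closed form at every temperature. The limit exceeds one, so the bias survives. At low temperature, the price with $K$ agents is $(1+o(1))\log K/\log\log K$, against $K^{1-o(1)}$ for every unbiased signal.

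## 1 Introduction

In a *routed* system, several agents answer the same prompt and a router deploys one answer. *Shared reward* trains all agents on that answer's reward, while *winner-take-all* trains only its author.

Theorem 1 of Ben-Gal and Tong [1] identifies the difference between the two updates: winner-take-all omits an agent's effect on its competitors' return. That identity holds at one parameter value, and it does not say how good the trained system is. Their Appendix A leaves open whether the bias survives the many-agent limit, in which no single candidate has much influence on the router.

We strengthen the identity to exact statements about the points where training stops. We obtain four results:

1. **Exact price.** Under any router, winner-take-all has price exactly $\rho$, the largest factor by which competitors can change an agent's selection probability. No signal computed from one prompt's data does better (Theorem 1).
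2. **Removing the bias.** Under a symmetric router, removing a fraction $\gamma$ of the bias changes the price to exactly $\rho(1+\gamma\chi)$, where $\chi$ measures displacement (Theorem 1). The bias can pull training away from an optimum, but it also eliminates the worst local optima.
3. **Many agents.** The bias survives even when the router knows every reward. We compute the limiting price at every temperature (Theorem 2) and the growth of the price at low temperature (Theorem 3).
4. **Training.** The guarantees hold for the sampled update, from any initialization, with error $O(\sqrt{K/n})$ after $n$ rollouts (Corollary 3).

**Roadmap.** Section 3 defines the price; Section 4 treats arbitrary routers; Section 5 treats accurate ones; Section 6 covers sampled updates. The appendix contains the proofs.

## 2 Related Work

**Credit under routing.** Difference rewards and counterfactual baselines reduce noise while keeping the system gradient [2, 3]. Ben-Gal and Tong [1] develop such signals for routers and compare their variances. All these signals have the same expected update, so our results on unbiased signals cover each of them.

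**Equilibria under softmax selection.** Our price is a price of anarchy [4]. Yao et al. [5] bound it by two for content creators under logit choice. Their welfare includes the choice noise, which makes it a submodular log-sum-exp. A router's return is not even monotone in the rewards, and no constant bound holds for it. Lin et al. [6] study elections with the same welfare as ours and bound the price of pure equilibria by the number of players. When candidates benefit only their own group, their game is our accurate setting with one prompt and deterministic policies.

**Designing utilities.** It is known from other games that aligning utilities with welfare can worsen the worst equilibrium. Chen et al. [7] show this for altruistic congestion and cost-sharing games, and Ramaswamy et al. [8] quantify the trade-off for coverage problems. Our upper bounds use Roughgarden's smoothness argument [9] and its altruistic form [7]. The two-type construction in Lemma 3 follows the tightness arguments of [9, 10]. Lemma 4 draws on the correlation gap [11] and the symmetry gap [12]. Our contribution is the sharp inequalities for routers and the systems that match them.

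## 3 Routed Systems, Rest Points, and Price

**Notation.** Logarithms are natural, and $(x_i',x_{-i})$ is the vector $x$ with entry $i$ replaced.

There are $K\ge2$ agents. Given a prompt $H$, they independently draw candidates $A^{(i)}\sim\pi_{\theta_i}(\cdot\mid H)$, with $\theta_i\in\Theta_i$. A candidate $A$ has a *rating* $s(H,A)$ in a set $S$ and a reward $r(H,A)\in[0,1]$.

A *router* is a fixed map $p$ from $S^K$ to probability vectors with positive entries. It is *symmetric* if permuting the ratings permutes the probabilities in the same way. The router of [1], at temperature $1/\beta$, is
$$
p_j(s)=(1-\epsilon)\frac{e^{\beta s_j}}{\sum_k e^{\beta s_k}}+\frac{\epsilon}{K}. \tag{1}
$$
The router draws $I\sim p$, and the system receives $G=r(H,A^{(I)})$. Write
$$
J=\mathbb E[G],\qquad J^\star=\sup_\theta J(\theta),\qquad U_i=\mathbb E[\mathbf 1_{\{I=i\}}G],\qquad \Psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}(A^{(i)}\mid H).
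$$
A *signal* $X_i$ gives the update $\Psi_iX_i$, whose *bias* is $\mathbb E[\Psi_iX_i]-\nabla_{\theta_i}J$. Signals with zero bias are *gradient-correct*. For differentiable policies with square-integrable $\Psi_i$, and when differentiation commutes with expectation, Theorem 1 of [1] states that
$$
\mathbb E[\mathbf 1_{\{I=i\}}\Psi_iG]=\nabla_{\theta_i}U_i=\nabla_{\theta_i}J+b_i,
\qquad b_i=-\nabla_{\theta_i}\sum_{j\ne i}U_j. \tag{2}
$$

**Price.** In a *mixture system*, prompts and actions are finite, each $\Theta_i$ is compact and convex, and the probability of each action available to agent $i$ is a positive affine function of $\theta_i$. Examples are tabular policies with a probability floor and mixtures of fixed models with a common support. We exclude systems with $J\equiv0$.

A *rest point* of a signal is a fixed point of projected ascent along its expected update:
$$
\langle \mathbb E_\theta[\Psi_iX_i],\,\theta_i'-\theta_i\rangle\le0\qquad\text{for all } i \text{ and }\theta_i'\in\Theta_i .
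$$
For a given router, the *price* of a signal is the supremum of $J^\star/J(\theta)$ over mixture systems and their rest points.

A bad rest point could be the result of a bad initialization, so we also use a stronger notion. Winner-take-all *forces* the ratio $R$ if, for every $R'<R$, there is a mixture system in which its projected ascent converges from every initial point to one $\theta$ with $J^\star\ge R'J(\theta)$. The initial point may be a maximizer of $J$, where a gradient-correct signal would rest. A forced loss is therefore caused by the bias.

**General policy classes.** Our upper bounds for winner-take-all also hold outside mixture systems, in the form
$$
J(\theta)\ \ge\ \frac{J^\star}{C}-\delta-\mathrm{Gap}(\theta),
\qquad
\mathrm{Gap}(\theta):=\sum_i\sup_{\theta_i'}\big[U_i(\theta_i',\theta_{-i})-U_i(\theta)\big]. \tag{3}
$$
Here $C$ bounds the price, $\delta$ will be the error of the ratings, and $\mathrm{Gap}$ is the private utility that training has left unclaimed.

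**Local signals.** An integrable signal is *local* if one fixed rule determines its conditional law from the candidates, the index $I$, and the ratings, rewards and current policies on the sampled prompt. It may read the rewards of undeployed candidates and draw further samples. It may not read the parametrization or data from other prompts. Shared reward, winner-take-all, the exact retention and removal contributions of [1], and group-standardized advantages are all local.

## 4 The Price under an Arbitrary Router

Which features of a router determine the price? Two numbers suffice:
$$
\rho:=\sup_{j}\ \sup_{s,t\in S^K:\ s_j=t_j}\frac{p_j(t)}{p_j(s)},
\qquad
\chi:=\sup_j\ \sup_{s,t\in S^K}\ \sum_{i\ne j}\left(1-\frac{p_j(t_i,s_{-i})}{p_j(s)}\right).
$$
The first lets all competitors of an agent change their ratings together. The second adds up the fractions of the agent's return that they displace when they change one at a time. We have $1\le\rho\le\infty$ and $0\le\chi\le K-1$.

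**Example: two agents.** Ratings are high or low. The router picks the higher-rated candidate with probability $0.8$ and breaks ties evenly, so $\rho=2.5$ and $\chi=0.6$. Each agent can switch from its current candidate to an alternative, but only on all prompts at once. The table lists candidates as (rating, reward), and its last two columns sum the effects of the two unilateral switches.

| Prompt type | Current | Alternative | Return | Change in own $U_i$ | Change in $J$ |
|---|---|---|---|---|---|
| 1 | (low, 0), (high, 0) | (low, 1), (low, 0) | $0\to0.5$ | $0.2$ | $0.2$ |
| 2 | (low, 1), (low, 0) | (low, 0), (high, 0) | $0.5\to0$ | $-0.5$ | $-0.8$ |

Let the agents hold the two roles equally often, and let type 1 be $M$ times as frequent as type 2. A joint switch multiplies the return by $M$. Winner-take-all leaves the current policies once $M>2.5$, whereas shared reward keeps them until $M>4$. These are the worst cases for this router.

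**Theorem 1 (Exact price of the bias and of its removal).** *Fix a router.*

1. *Inequality (3) holds for every policy class with $C=\rho$ and $\delta=0$. Winner-take-all has price exactly $\rho$, and it forces this ratio.*
2. *Every local signal has price at least $\rho$.*
3. *Suppose the router is symmetric and $\gamma\in[0,1]$. A signal whose bias is $(1-\gamma)b_i$ in every mixture system has price exactly*
$$\rho\,(1+\gamma\chi).$$
*In particular, every gradient-correct signal has price $\rho(1+\chi)$.*
4. *The following are equivalent: $\chi=0$; the router is constant; all $b_i$ vanish in all mixture systems.*

*The lower bounds need only rewards in $\{0,1\}$.*

An agent that moves alone toward a better joint policy collects at least $1/\rho$ of what it would earn after the joint move. A gradient-correct signal also charges it for displacing its competitors' current answers, although the joint move would replace those answers. These charges total up to $\chi$ times the current return. Part 4 is a converse to the sufficient condition in [1] that the router be blind to the candidates.

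**Corollary 1 (Softmax routers).** *For the router (1) with $\epsilon=0$ and $S=[0,1]$,*
$$
\rho=\frac{1+(K-1)e^\beta}{K},\qquad 1+\chi=\frac{Ke^\beta}{K-1+e^\beta}.
$$
*With $0<\epsilon\le1$ and $S=\mathbb R$, we have $\rho=1+K(1-\epsilon)/\epsilon$ and $\chi=(K-1)(1-1/\rho)$.*

Gradient-correct signals have the advantage of resting at every optimum. When $\chi>0$ and $\rho<\infty$, a local signal cannot combine this property with the price $\rho$.

**Corollary 2 (The price of resting at the optimum).** *Fix a symmetric router. If a local signal rests at every maximizer of $J$ in every mixture system, its price is at least $\rho(1+\chi)$.*

## 5 Accurate Routers and Many Agents

The systems behind Theorem 1 give high ratings to poor answers. Is the bias harmless when the ratings are right? We now use the router (1) with $S=[0,1]$. A system is *$\delta$-accurate* if $|s-r|\le\delta$ for every candidate, and *accurate* if $s=r$. In this section, prices and forced ratios refer to accurate systems.

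**Example: one expert.** Take $K=100$, $\beta=10$ and $\epsilon=0$. One agent always earns $1$, and each other agent can earn $0$ or $0.6$. Winner-take-all teaches those agents to earn $0.6$. They draw traffic from the expert, and the return falls from $0.996$ to $0.742$, although no answer has become worse.

### 5.1 The many-agent limit

One agent can move at most $(e^\beta-1)/K$ of the selection probability, so the return it displaces vanishes as $K$ grows. The collective loss does not vanish. Let $z_0\approx2.513$ be the positive root of $e^{z/2}=1+z$, put $B=\beta/(1-e^{-\beta})$, and define
$$
\Gamma(\beta)=
\begin{cases}
1+\tanh(\beta/4), & \beta\le z_0,\\[2pt]
1+z_0e^{-z_0}B, & \beta>z_0\text{ and } B\le e^{z_0},\\[2pt]
B/(1+\log B), & B>e^{z_0}.
\end{cases} \tag{4}
$$
The last case begins at $\beta\approx12.34$.

**Theorem 2 (The bias survives, with limiting price $\Gamma$).** *Fix $\beta>0$.*

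1. *For every $K$, every $\epsilon$ and every $\delta$-accurate system, (3) holds with $C=\big(1+\frac{e^\beta-1}{K}\big)\Gamma(\beta)$.*
2. *If $\epsilon=0$, winner-take-all forces each ratio below $\Gamma(\beta)$ for all large $K$. Hence its price converges to $\Gamma(\beta)$ as $K\to\infty$.*
3. *For every $\epsilon<1$, it forces each ratio below $1+(1-\epsilon)\tanh(\beta/4)$ for all large $K$.*

This answers the many-agent question of [1] at every temperature. For instance, $\Gamma(1)\approx1.24$, $\Gamma(10)\approx3.04$ and $\Gamma(100)\approx17.8$. Without accuracy, the limit is $e^\beta$ by Corollary 1.

### 5.2 Low temperature

When $K$ and $\beta$ both grow, the price is governed by $L:=\min\{\beta,\log K\}$. The $o(1)$ terms below depend only on $L$.

**Theorem 3 (Unbiased signals have exponentially larger price).** *For every $\epsilon$, every $\delta$-accurate system and every $1<T\le e^L$, (3) holds with $C=1+T+L/\log T$. If $\epsilon=0$, then as $L\to\infty$:*

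1. *Winner-take-all has price $(1+o(1))L/\log L$, and it forces the ratio $(1-o(1))L/\log L$.*
2. *Every local signal has price at least $(1-o(1))L/\log L$.*
3. *For $L\ge5$, every gradient-correct signal has price between $\dfrac{e^{L-2}}{2L(L+3)}$ and $4e^L$.*

The loss can also be large in absolute terms. When $K\ge e^\beta$ and $\beta\to\infty$, the system behind part 1 has one prompt, and winner-take-all takes its return from $1-o(1)$ to $o(1)$. No agent's expected candidate reward decreases along the way.

| Router | Winner-take-all | Best local signal | Gradient-correct |
|---|---|---|---|
| Any symmetric router | $\rho$ | $\rho$ | $\rho(1+\chi)$ |
| Softmax, ratings in $[0,1]$, $K\to\infty$ | $e^\beta$ | $e^\beta$ | $e^{2\beta}$ |
| Accurate softmax, $L\to\infty$ | $\sim L/\log L$ | $\sim L/\log L$ | $e^{(1+o(1))L}$ |

*Table 1: Prices of training signals. The softmax rows have $\epsilon=0$.*

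## 6 Training from Sampled Rollouts

Training need not converge, and it sees one reward per rollout. The guarantees still hold on average, by the regret argument of Zinkevich [13].

**Corollary 3 (A global guarantee for the sampled update).** *Consider a mixture system with $\operatorname{diam}\Theta_i\le d$ and $\|\Psi_i\|\le\psi$. From any $\theta^1$, run $n$ rounds of projected ascent along $\mathbf 1_{\{I=i\}}\Psi_iG$, with one fresh rollout per round and step size $(d/\psi)\sqrt{K/n}$. For each pair $(C,\delta)$ that Theorems 1–3 supply for the system,*
$$
\frac1n\sum_{t=1}^n\mathbb E\,J(\theta^t)\ \ge\ \frac{J^\star}{C}-\delta-d\psi\sqrt{\frac Kn}.
$$

## 7 Conclusion

We computed the worst-case cost of winner-take-all bias for every router, and in the many-agent limit for accurate softmax routers. The bias can destroy almost all of a system's return. Even so, winner-take-all has the best worst-case guarantee of any local signal when ratings are arbitrary, and to leading order in $L$ when they are accurate.

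**Limitations.** The results are worst-case, the router is fixed, and we report no experiments. The bad rest points of gradient-correct signals use parameters shared across prompts, and we do not know how often they occur in practice. For neural policies, a stationary point may have positive $\mathrm{Gap}$. With accurate ratings and $0<\epsilon<1$, Theorem 2 gives bounds and not an exact limit.

## AI Use Statement

An AI system wrote this paper, including its proofs. The proofs have not been machine-checked.

## References

[1] E. Ben-Gal and Y. Tong. Marginal-contribution policy gradients under filtered feedback for multi-agent LLMs. arXiv:2604.22785, 2026.

[2] D. Wolpert and K. Tumer. Optimal payoff functions for members of collectives. *Advances in Complex Systems*, 2001.

[3] J. Foerster, G. Farquhar, T. Afouras, N. Nardelli, and S. Whiteson. Counterfactual multi-agent policy gradients. *AAAI*, 2018.

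[4] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *STACS*, 1999.

[5] F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. How bad is top-$K$ recommendation under competing content creators? arXiv:2302.01971.

[6] C.-C. Lin, C.-J. Lu, P.-A. Chen, and C.-C. Hung. A computational analysis of strategic nominations: Modeling equilibrium and complexity in organizational elections. arXiv:2303.14405.

[7] P.-A. Chen, B. de Keijzer, D. Kempe, and G. Schäfer. The robust price of anarchy of altruistic games. arXiv:1112.3680.

[8] V. Ramaswamy, D. Paccagnan, and J. R. Marden. Multiagent maximum coverage problems: The trade-off between anarchy and stability. arXiv:1710.01409.

[9] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

[10] D. Paccagnan, R. Chandan, and J. R. Marden. Utility design for distributed resource allocation, Part I. arXiv:1807.01333.

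[11] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.

[12] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

[13] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs of Main Results

A *slate* $a=(a_1,\dots,a_K)$ lists the pairs $a_j=(s_j,r_j)$ of ratings and rewards. Put
$$
u_j(a)=p_j(s)r_j,\qquad g=\sum_ju_j,\qquad v_i=u_i+\gamma\sum_{j\ne i}u_j .
$$
Then $U_j=\mathbb E[u_j]$ and $J=\mathbb E[g]$. Let $V_i=\mathbb E[v_i]$. By (2), a signal with bias $(1-\gamma)b_i$ has expected update $\nabla_{\theta_i}V_i$. For two slates define
$$
D(a,a^*)=\sum_iu_i(a_i^*,a_{-i}),\qquad F_\gamma(a,a^*)=\sum_i\big[v_i(a_i^*,a_{-i})-v_i(a)\big].
$$
Exchanging the order of summation gives
$$
F_\gamma(a,a^*)=D(a,a^*)-g(a)-\gamma\sum_ju_j(a)\sum_{i\ne j}\left(1-\frac{p_j(s_i^*,s_{-i})}{p_j(s)}\right). \tag{5}
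$$

### A.1 Four lemmas

The first lemma gives all our upper bounds, and the other three give the lower bounds.

**Lemma 1 (From slates to policies).** *Let $0<\lambda\le1$ and $\mu,\delta\ge0$. Suppose that all slates of the systems considered satisfy*
$$
D(a,a^*)\ge\lambda g(a^*)-\mu g(a)-(\lambda+\mu)\delta. \tag{6}
$$
*Then, for all $\theta,\theta^*$,*
$$
\sum_i\big[V_i(\theta_i^*,\theta_{-i})-V_i(\theta)\big]\ge\lambda J(\theta^*)-(1+\mu+\gamma\chi)J(\theta)-(\lambda+\mu)\delta. \tag{7}
$$
*Hence (3) holds with $C=(1+\mu)/\lambda$. If $\delta=0$, a signal with bias $(1-\gamma)b_i$ has price at most $(1+\mu+\gamma\chi)/\lambda$.*

*Proof.* By (5), $F_\gamma\ge D-(1+\gamma\chi)g(a)$. Given $H$, draw $a$ under $\theta$ and $a^*$ under $\theta^*$, independently. Then $(a_i^*,a_{-i})$ has the law induced by $(\theta_i^*,\theta_{-i})$, so taking expectations gives (7).

For $\gamma=0$, the left side of (7) is at most $\mathrm{Gap}(\theta)$, which is nonnegative. Dividing by $1+\mu$ and using $\lambda\le1$ gives (3). In a mixture system, $V_i$ is affine in $\theta_i$. The left side of (7) then equals $\sum_i\langle\nabla_{\theta_i}V_i,\theta_i^*-\theta_i\rangle$, which is nonpositive at a rest point. ∎

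**Lemma 2 (Dominant policies).** *On finite prompt and action sets, give each agent two policies $\pi_i,\pi_i^*$, with $J(\pi)>0$. Suppose that, whenever $\pi_i\ne\pi_i^*$, agent $i$ has strictly larger $U_i$ under $\pi_i$, whichever of their two policies the others use. Then winner-take-all forces $J(\pi^*)/J(\pi)$.*

*Proof.* Fix the agents whose two policies agree. Give each other agent the policy $(1-\theta_i)\pi_i+\theta_i\pi_i^*$ with $\theta_i\in[\xi,1-\xi]$, and delete unused actions. This is a mixture system. Each $\partial U_i/\partial\theta_i$ is an average of finitely many fixed negative numbers. So projected ascent with any constant step size reaches $\theta_i=\xi$ from every initial point and stays there. Let $\xi\to0$. ∎

In the next two lemmas, an agent's two actions are distinct even if they carry the same rating and reward.

**Lemma 3 (Two types of prompt).** *Let the router be symmetric. Suppose $g(a)=0<F_\gamma(a,a^*)$ and $F_\gamma(\tilde a,\tilde a^*)<0<g(\tilde a)$. Then a signal with bias $(1-\gamma)b_i$ has price at least*
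$$
\frac{g(a^*)}{F_\gamma(a,a^*)}\cdot\frac{-F_\gamma(\tilde a,\tilde a^*)}{g(\tilde a)} .
$$
*The bound is approached at the lowest corner of a parameter box, where every $\partial V_i/\partial\theta_i$ is negative.*

*Proof.* Choose $0<M<-F_\gamma(\tilde a,\tilde a^*)/F_\gamma(a,a^*)$. A prompt consists of a type and an independent uniform permutation $\sigma$. The two types have probabilities in the ratio $M:1$. On the first type, agent $i$ plays $a^*_{\sigma(i)}$ with probability $\theta_i$ and $a_{\sigma(i)}$ otherwise. On the second it uses $\tilde a^*$ and $\tilde a$ in the same way. By symmetry of the router,
$$
\frac{\partial V_i}{\partial\theta_i}(0)=\frac{MF_\gamma(a,a^*)+F_\gamma(\tilde a,\tilde a^*)}{K(M+1)}<0 .
$$
Restrict each $\theta_i$ to $[\xi,1-\xi]$ to obtain a mixture system. The $V_i$ are polynomials, so for small $\xi$ the derivatives are still negative at $(\xi,\dots,\xi)$, which is therefore a rest point. As $\xi\to0$, the ratio of the returns at the highest and lowest corners tends to $(Mg(a^*)+g(\tilde a^*))/g(\tilde a)$. Let $M$ increase to its bound. ∎

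**Lemma 4 (Indistinguishable prompts).** *Let $0<q<1$ and $g(a^*)>0$. Let $a^q$ be the random slate whose entries are independently $a_i^*$ with probability $q$ and $a_i$ otherwise. Every local signal has price at least $q\,g(a^*)/\mathbb E[g(a^q)]$.*

*Proof.* Take two prompts $h^*,h$ with probabilities $q,1-q$. On both, agent $i$ has the actions $a_i,a_i^*$. For $\theta_i\in[0,1-\xi]$, set
$$
\pi_{\theta_i}(a_i^*\mid h^*)=q+(1-q)\theta_i,\qquad \pi_{\theta_i}(a_i^*\mid h)=q-q\theta_i .
$$
At $\theta=0$, the two prompts have the same ratings, rewards and policies. For a local signal,
$$
\Delta_i:=\mathbb E[X_i\mid H,A^{(i)}=a_i^*]-\mathbb E[X_i\mid H,A^{(i)}=a_i]
$$
is therefore the same on both. Hence $\mathbb E[\Psi_iX_i]=q(1-q)\Delta_i-(1-q)q\Delta_i=0$, and $\theta=0$ is a rest point with return $\mathbb E[g(a^q)]$. As $\xi\to0$, the return at the opposite corner tends to $qg(a^*)+(1-q)g(a)$. ∎

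*Remark.* The bound does not depend on an exact tie. Replace $q-q\theta_i$ by $q-(q+\zeta_i)\theta_i$, with $\zeta_i$ small and of the sign of $\Delta_i$. The update at $0$ becomes $-(1-q)\zeta_i\Delta_i$, which is strictly negative unless the signal does not distinguish the agent's two actions.

### A.2 Proof of Theorem 1

*Step 1: upper bounds.* We may assume $\rho<\infty$. The rating vectors $(s_i^*,s_{-i})$ and $s^*$ agree in entry $i$, so $u_i(a_i^*,a_{-i})\ge u_i(a^*)/\rho$. Thus (6) holds with $\lambda=1/\rho$ and $\mu=\delta=0$. Lemma 1 gives the upper bounds in parts 1 and 3.

For Steps 2–4, fix $j$ and $s,t\in S^K$ with $s_j=t_j$. Each lower bound follows by taking the supremum over these choices.

*Step 2: the forced ratio.* Use one prompt, on which agent $j$ always plays $(s_j,1)$. For $i\ne j$, the policy $\pi_i^*$ plays $(t_i,0)$, while $\pi_i$ plays $(s_i,1)$ with probability $\eta>0$ and $(s_i,0)$ otherwise. Then $U_i$ is zero under $\pi_i^*$ and positive under $\pi_i$. Also $J(\pi^*)=p_j(t)$ and $J(\pi)\le p_j(s)+\eta$. Apply Lemma 2 and let $\eta\to0$.

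*Step 3: local signals.* Let $a$ have ratings $s$ and zero rewards. Let $a^*$ have ratings $t$, reward one for agent $j$, and zero rewards otherwise. Then $g(a^*)=p_j(t)$ and $\mathbb E[g(a^q)]=qp_j(s)+O(q^2)$. Apply Lemma 4 and let $q\to0$.

*Step 4: removing the bias.* The slates of Step 3 satisfy $g(a)=0$ and $F_\gamma(a,a^*)=p_j(s)$. Choose $k,\tilde s,\tilde t$ such that
$$
\tilde\chi:=\sum_{i\ne k}\left(1-\frac{p_k(\tilde t_i,\tilde s_{-i})}{p_k(\tilde s)}\right)\ge0 .
$$
Let $\tilde a$ have ratings $\tilde s$, reward one for agent $k$, and zero rewards otherwise. Let $\tilde a^*$ have ratings $\tilde t$ and zero rewards. By (5), $F_\gamma(\tilde a,\tilde a^*)=-(1+\gamma\tilde\chi)g(\tilde a)$. Lemma 3 gives the lower bound $(1+\gamma\tilde\chi)p_j(t)/p_j(s)$, and $\tilde\chi$ can be taken arbitrarily close to $\chi$.

*Step 5: constant routers.* If $p$ is constant, then $\chi=0$. Moreover $U_j$ depends only on $\theta_j$, so all $b_i$ vanish.

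Otherwise, changing some single rating $s_i$ to $t_i$ changes $p$. Since probabilities sum to one, it changes some $p_j$ with $j\ne i$. After exchanging $s_i$ and $t_i$ if necessary, $p_j(t_i,s_{-i})<p_j(s)$, so $\chi>0$. Fix the ratings $s_{-i}$, give reward one to agent $j$ alone, and let agent $i$ choose $t_i$ over $s_i$ with probability $\theta_i\in[1/3,2/3]$. Then $b_i=p_j(s)-p_j(t_i,s_{-i})>0$. ∎

### A.3 Proof of Corollaries 1 and 2

*Corollary 1.* In the first case, the weights $w_j=e^{\beta s_j}$ lie in $[1,\Lambda]$, where $\Lambda=e^\beta$. The ratio defining $\rho$ is at most $(w_j+(K-1)\Lambda)/(w_j+K-1)$. This bound is attained, and it is largest at $w_j=1$. Changing $w_i$ to $w_i'$ contributes
$$
\frac{w_i'-w_i}{w_i'+\sum_{k\ne i}w_k}\le\frac{\Lambda-1}{\Lambda+K-1}
$$
to the sum defining $\chi$. All $K-1$ terms attain this bound at $s=(0,\dots,0)$ and $t=(1,\dots,1)$.

In the second case, $p_j$ lies between $\epsilon/K$ and $1-\epsilon+\epsilon/K$. Both ends can be approached with $s_j$ fixed, which gives $\rho$. Each term of $\chi$ is at most $1-1/\rho$. All terms approach this value when $s_j$ is far above the other $s_i$ and each $t_i$ is far above $s_j$. ∎

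*Corollary 2.* Take the systems of Step 4 above with $\gamma=1$. All partial derivatives of $J$ are negative at the corner $\theta^0=(\xi,\dots,\xi)$. By continuity, $\theta^0$ maximizes $J$ on a small box $[\xi,\xi+\eta]^K$, so the signal rests there in the system restricted to that box. This means $\mathbb E_{\theta^0}[\Psi_iX_i]\le0$ for all $i$. By locality, the expected updates at $\theta^0$ are the same on the full box, where $\theta^0$ is therefore also a rest point. ∎

### A.4 Proof of Theorem 2

Write $\Lambda=e^\beta$ and $c=1-e^{-\beta}$, so that $B=\beta/c$.

*Step 0: exploration.* Under the uniform router, $D(a,a^*)=g(a^*)$, so (6) holds for all admissible $\lambda,\mu,\delta$. Both $D$ and $g$ are affine in $\epsilon$. It therefore suffices to prove (6) for $\epsilon=0$.

*Step 1: bounds on the total weight.* For a slate, put $w_j=e^{\beta s_j}$, $W=\sum_jw_j\ge K$ and $\bar s=\sum_jp_js_j$. Then
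$$
\frac{K}{1-c\bar s}\le W\le Ke^{\beta\bar s}. \tag{8}
$$
The right inequality holds because $\log W-\beta\bar s$ is the entropy of $p$, which is at most $\log K$. For the left, the convex function $w\log w$ lies below its chord on $[1,\Lambda]$. This gives $cs_jw_j\le w_j-1$, and summing gives $c\bar sW\le W-K$.

Use stars for the slate $a^*$. Put $x=\min\{g(a^*),\bar s^*\}$, $y=\bar s$ and $\kappa=1+(\Lambda-1)/K$. Since $W-w_i+w_i^*\le\kappa W$, (8) gives
$$
D(a,a^*)=\sum_i\frac{r_i^*w_i^*}{W-w_i+w_i^*}\ge\frac{g(a^*)W^*}{\kappa W}\ge\frac1\kappa\cdot\frac{xe^{-\beta y}}{1-cx}. \tag{9}
$$

*Step 2: a scalar inequality.* We find $0<\lambda\le1$ and $\mu\ge0$ with $(1+\mu)/\lambda=\Gamma(\beta)$ and
$$
\frac{xe^{-\beta y}}{1-cx}\ge\lambda x-\mu y\qquad\text{for all }x,y\in[0,1]. \tag{10}
$$
Put $z=\beta y$ and $\nu=1-cx\in(0,1]$. Then
$$
c\left(\lambda x-\frac{xe^{-z}}{\nu}\right)=(1-\nu)\left(\lambda-\frac{e^{-z}}\nu\right)\le\big(\sqrt\lambda-e^{-z/2}\big)_+^2 .
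$$
Indeed, the middle expression is nonpositive if $e^{-z}\ge\lambda$. Otherwise, expand it and use $\lambda\nu+e^{-z}/\nu\ge2\sqrt\lambda\,e^{-z/2}$. So (10) holds with
$$
\mu=B\max_{0<z\le\beta}k(z),\qquad k(z)=\frac{(\sqrt\lambda-e^{-z/2})_+^2}{z}.
$$
Where $k>0$, its derivative has the sign of $1+z-\sqrt\lambda\,e^{z/2}$. This function is strictly concave, positive for small $z>0$, and eventually negative. It has one positive root $z_\lambda$, and $k$ attains its maximum at $\min\{\beta,z_\lambda\}$.

In the first two cases of (4), take $\lambda=1$, so that $z_\lambda=z_0$. The first case gives $\mu=(1-e^{-\beta/2})^2/c=\tanh(\beta/4)$. The second gives $\mu=Bk(z_0)=z_0e^{-z_0}B$.

In the third case, take $\lambda=(1+\log B)^2/B$, which is below one because $\log B>z_0$. Then $z_\lambda=\log B$, and this is at most $\beta$ because $\beta\le e^\beta-1$. Hence $\mu=Bk(\log B)=\log B$. In all three cases, $(1+\mu)/\lambda=\Gamma(\beta)$.

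*Step 3: the upper bound.* In a $\delta$-accurate system, $x\ge g(a^*)-\delta$ and $y\le g(a)+\delta$. So (9) and (10) give (6) with parameters $\lambda/\kappa$ and $\mu/\kappa$. Lemma 1 proves part 1, since $(\kappa+\mu)/\lambda\le\kappa\Gamma(\beta)$.

*Step 4: a family of accurate systems.* Let $\epsilon=0$, and choose $z,m$ with
$$
0<z\le\beta,\qquad 1<m\le e^z,\qquad B(m-1)<ze^z. \tag{11}
$$
Set
$$
y=\frac z\beta,\qquad q=\frac{m-1}{\Lambda-1},\qquad x=\frac{q\Lambda}{m}=\frac{m-1}{cm},\qquad f=\frac{q\Lambda}{e^z}=\frac{m-1}{ce^z}.
$$
The last condition in (11) says that $f<y$. Fix $\eta\in(0,1]$ and put $M=(y-f)e^{-2\beta\eta}/\eta$. There are two prompts, with probabilities in the ratio $1:M$, and every agent has the same two policies:

- Under $\pi_i$, the reward is $y$ on the first prompt and $0$ on the second.
- Under $\pi_i^*$, the reward is Bernoulli$(q)$ on the first prompt and $\eta$ on the second.

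On the first prompt, a candidate has mean weight $e^z$ or $m\le e^z$. The total weight $Z$ of agent $i$'s competitors therefore has mean at most $(K-1)e^z$. By $\Lambda\ge e^z$ and Jensen's inequality, the advantage of $\pi_i$ on this prompt is
$$
\mathbb E\left[\frac{ye^z}{Z+e^z}-\frac{q\Lambda}{Z+\Lambda}\right]\ge(y-f)\,\mathbb E\left[\frac{e^z}{Z+e^z}\right]\ge\frac{y-f}{K}.
$$
On the second prompt, $\pi_i^*$ earns at most $\eta e^{\beta\eta}/K$. Since $M\eta e^{\beta\eta}<y-f$, Lemma 2 applies for every $K$.

By the law of large numbers, the return of $\pi^*$ on the first prompt tends to $x$ as $K\to\infty$. Hence
$$
\frac{J(\pi^*)}{J(\pi)}\longrightarrow\frac{x+(y-f)e^{-2\beta\eta}}{y}.
$$
As $\eta\to0$, this limit tends to
$$
1+\frac{x-f}{y}=1+\frac Bz(m-1)\left(\frac1m-e^{-z}\right). \tag{12}
$$

*Step 5: matching $\Gamma$.* In the three cases of (4), take respectively
$$
(z,m)=(\beta,e^{\beta/2}),\qquad(z_0,1+z_0),\qquad(\log B,1+\log B).
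$$
Substitution shows that (12) equals $\Gamma(\beta)$ in each case. The first two conditions of (11) hold. The third holds at least weakly: it reduces to $e^{\beta/2}-1\le e^\beta-1$ in the first case, to $B\le e^{z_0}$ in the second, and to an equality in the third. Decreasing $m$ slightly makes it strict, and continuity of (12) proves part 2.

*Step 6: part 3.* For any $\beta$, take $(z,m)=(\beta,e^{\beta/2})$, which satisfies (11). Then $y=1$, $f=q=1/(m+1)$ and $x=m/(m+1)$. Under the uniform router, $\pi_i$ has advantage $(1-q)/K$ on the first prompt, and $\pi_i^*$ earns $\eta/K$ on the second. Both estimates of Step 4 therefore hold for every $\epsilon$. The return of $\pi^*$ on the first prompt now tends to $(1-\epsilon)x+\epsilon q$, so (12) becomes
$$
1+(1-\epsilon)(x-q)=1+(1-\epsilon)\tanh(\beta/4).\qquad∎
$$

### A.5 Proof of Theorem 3

*Step 1: upper bounds.* We prove (6) with $\lambda=1/(1+T)$ and $\mu=\lambda L/\log T$. We keep the notation of A.4 and again may take $\epsilon=0$.

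If $W\le TW^*$, then $D\ge g(a^*)W^*/(W+W^*)\ge\lambda g(a^*)$.

If $W>TW^*$, put $\omega=\log(W^*/K)\ge0$. We have $\beta\bar s^*\le\min\{\beta,\log W^*\}\le L+\omega$. By (8) and $\log T\le L$,
$$
\beta\bar s\ge\log\frac WK\ge\log T+\omega\ge\frac{\log T}{L}(L+\omega)\ge\frac{\log T}{L}\,\beta\bar s^* .
$$
Thus $\mu\bar s\ge\lambda\bar s^*$, and $\delta$-accuracy makes the right side of (6) nonpositive.

Lemma 1 now gives $C=1+T+L/\log T$. The choice $T=L/\log^2L$ gives the upper bound in part 1. By Corollary 1, $1+\chi\le\min\{K,e^\beta\}=e^L$. With $T=2$ and $\gamma=1$, Lemma 1 bounds the price in part 3 by $3e^L+L/\log2\le4e^L$.

*Step 2: reduction to $\beta=L$.* Take accurate slates built for inverse temperature $L$, and multiply all ratings and rewards by $L/\beta\le1$. At inverse temperature $\beta$ they give the same selection probabilities, so the ratios in Lemmas 2–4 do not change. We may therefore assume $\beta=L$, so that $\Lambda=e^L\le K$.

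*Step 3: lower bounds in parts 1 and 2.* Put $\ell=\log L$, $n=\lceil K\ell/\Lambda\rceil$, $w=L\ell^2$ and $y=(\log w)/L$. Then $K\ell\le n\Lambda\le K(\ell+1)$. For large $L$ we have $\ell>1$, $n\le K/2$ and $1<w\le\Lambda$.

In both slates $a$ and $a^*$, the first $n$ agents have reward one. The others have reward $y$ in $a$ and zero in $a^*$. Thus
$$
g(a^*)\ge\frac{n\Lambda}{n\Lambda+K}\ge\frac{\ell}{\ell+1}.
$$
If $N$ of the other agents play $y$ and the rest play zero, the return is at most
$$
y+\frac{n\Lambda}{n\Lambda+Nw}\le y+\frac{K(\ell+1)}{w(1+N)},
$$
where we used $n\Lambda\ge w$.

Take $q=1-1/\ell$. In $a^q$, the count $N$ is Binomial$(K-n,1/\ell)$, so $\mathbb E[1/(1+N)]\le\ell/(K-n+1)\le2\ell/K$. The same bound holds in $a$, where $N=K-n$. Hence
$$
\max\{g(a),\mathbb E[g(a^q)]\}\le\frac{\ell+2\log\ell}{L}+\frac{2(\ell+1)}{L\ell}=(1+o(1))\frac{\log L}{L}.
$$
Lemma 4 gives part 2. Reward $y$ gives an agent positive private utility and reward zero gives it none, so Lemma 2, applied on one prompt, gives part 1.

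*Step 4: lower bound in part 3.* We use Lemma 3 with $\gamma=1$, for which $v_i=g$. Let $a$ have zero rewards, and let $a^*$ differ from it only by giving agent 1 reward one. Then $g(a)=0$ and $F_1(a,a^*)=g(a^*)$.

In $\tilde a$, let $n=\lceil KL/\Lambda\rceil\le K$ agents have reward one and the rest zero. Since $KL\le n\Lambda\le K(L+1)$, the total weight and the return satisfy
$$
W\le K(L+2),\qquad \tilde g:=g(\tilde a)\ge\frac{L}{L+1}\ge1-\frac1L .
$$
In $\tilde a^*$, every agent has reward $r^*=1-2/L$ and weight $w^*=e^{L-2}$. For $L\ge5$, we have $2L\le w^*\le K$. When agent $i$ alone switches from its reward $r_i\in\{0,1\}$ and weight $w_i$, the return changes by
$$
\frac{w^*(r^*-\tilde g)-w_i(r_i-\tilde g)}{W-w_i+w^*}.
$$
Here $r^*-\tilde g\le-1/L$. The term $-w_i(r_i-\tilde g)$ is at most one if $r_i=0$ and nonpositive if $r_i=1$. So the numerator is at most $1-w^*/L\le-w^*/(2L)$. The denominator is positive and at most $K(L+3)$. Summing over the $K$ agents gives
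$$
F_1(\tilde a,\tilde a^*)\le-\frac{e^{L-2}}{2L(L+3)} .
$$
Since $\tilde g\le1$, Lemma 3 gives the stated bound. ∎

### A.6 Proof of Corollary 3

Let $\theta^*$ maximize $J$, let $\eta$ be the step size, and let $\hat u^t$ stack the agents' sampled updates in round $t$. Only the winner is updated, so $\|\hat u^t\|\le\psi$. Projection does not increase the distance to $\theta^*$, and therefore
$$
\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2\eta\langle\hat u^t,\theta^*-\theta^t\rangle+\eta^2\psi^2 .
$$
Summing over rounds gives
$$
\sum_{t=1}^n\langle\hat u^t,\theta^*-\theta^t\rangle\le\frac{Kd^2}{2\eta}+\frac{n\eta\psi^2}{2}=d\psi\sqrt{Kn}.
$$
By (2), and because $U_i$ is affine in $\theta_i$, the conditional mean of the $t$-th summand given $\theta^t$ is the left side of (7) with $\gamma=0$. Each pair $(C,\delta)$ in Theorems 1–3 with $C<\infty$ came from (6), with parameters satisfying $(1+\mu)/\lambda\le C$. Take expectations, apply (7), and divide by $n(1+\mu)$. ∎
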